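\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}
\title{Lower Bounds for Riemannian Stochastic Optimization on Products of Poincar\'e Balls and a Nearly Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately an average of smooth geodesically convex functions can be minimized from $n$ sampled gradients of norm at most $G$. The domain is a product of $N$ hyperbolic balls of diameter $D$ and bounded dimension, and $Z$ denotes the sum of their curvature factors, which appears in the known bounds for Riemannian AMSGrad (RAMSGrad). We determine the minimax error for every $n$, up to a factor $\log^3(2Z/N)$. For $n\ge Z$, it is $GD(\sqrt{N/n}+Z/n)$. The lower bound holds for all randomized algorithms. The upper bound is attained by a deterministic, computationally inefficient algorithm, and it extends to Hadamard factors with curvature bounded below. We also show that Riemannian stochastic gradient descent, Riemannian AdaGrad, and RAMSGrad without momentum do not attain this rate. If the balls have radius at least $2$ in units of curvature and these methods start at the center, then their worst-case error is at least of order $GD\sqrt{Z/n}$ for all $n\ge Z$ and all nonincreasing learning rates.
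\end{abstract}

\section{Introduction}
Representation learning in hyperbolic space leads to optimization problems on products of many low-dimensional manifolds. For example, the Poincar\'e embeddings of Nickel and Kiela \cite{nickel} assign to each of $N$ words a point of a Poincar\'e ball, whose dimension may be as small as five. The usual solvers evaluate one stochastic gradient per iteration.

Bonnabel \cite{bonnabel} introduced Riemannian stochastic gradient descent (RSGD). Zhang and Sra \cite{zhang} bounded its error on geodesically convex problems by $\mathcal{O}(\sqrt{\zeta/n})$, where the curvature factor $\zeta\ge1$ grows linearly with the diameter of the domain. On product manifolds, B\'ecigneul and Ganea \cite{becigneul} gave each factor its own step size and proved regret bounds for the resulting methods, RAdaGrad and RAMSGrad. Sakai and Iiduka \cite{sakai} modified RAMSGrad and analyzed its expected error on an average of geodesically convex functions. Curvature enters their bound through the sum $Z=\zeta_1+\dots+\zeta_N$.

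Several lower bounds show that negative curvature has a cost. Hamilton and Moitra \cite{hamilton} proved one for noisy oracles on the hyperbolic plane. For exact oracles, Criscitiello and Boumal \cite{cb22,cb23} showed that deterministic algorithms need $\Omega(\zeta/\log\zeta)$ queries in every dimension. Recently, Wu et al.\ \cite{wu} and Criscitiello \cite{criscitiello} proved that the rate $\sqrt{\zeta/n}$ is optimal for deterministic algorithms. Two obstacles prevent these results from settling the problem of \cite{sakai}. First, the tight bounds use a single hyperbolic space whose dimension exceeds $n$. Second, in fixed dimension, cutting planes with exact gradients converge exponentially fast \cite{rusciano}, so a bound for large $n$ must come from sampling noise. In Euclidean space, one creates noise by adding random linear functions. Hyperbolic space has no nonconstant affine functions \cite{innami}, so it is unclear how much noise convex samples can carry.

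This paper gives three results that together show how far the bound of \cite{sakai} can be improved. The first is a lower bound for all algorithms on each fixed product of Poincar\'e balls (Theorem \ref{thm:lower}). It shows that the curvature factor is unavoidable up to $n=Z$ samples. The second concerns gradient methods without momentum whose step sizes are nonincreasing (Theorem \ref{thm:trap}). Started at the center of sufficiently large balls, they pay the curvature factor for \emph{every} $n$, already on one Poincar\'e disc with exact gradients. The third is an algorithm that matches the first bound up to a polylogarithm of $Z/N$ when the factors have bounded dimension (Theorem \ref{thm:upper}). Its error is of the Euclidean order $\sqrt{N/n}$ for large $n$. Thus the methods in the second result are suboptimal by a factor of order $\sqrt{Z/N}$. The algorithm uses few samples but is not computationally efficient.

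Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the results and compares them with earlier ones, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Definitions, assumptions, and main problem}
Let $M:=M_1\times\dots\times M_N$ be a Riemannian product. The components of a point $x$ and a tangent vector $g$ are written $x^i$ and $g^i$. Throughout, ``convex'' means geodesically convex, and $c,C$ denote positive absolute constants that may change from line to line. Fix $G,D>0$.

\begin{assumption}\label{asm:main}
Each $M_i$ is a Hadamard manifold of dimension at most $d$, with sectional curvature in $[\kappa_i,0]$.\footnote{Only the lower curvature bound is listed in \cite[Assumption 2.1]{sakai}, but the analysis there uses properties of Hadamard manifolds.} Moreover,
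\begin{description}
\item[(A1)] $X:=X_1\times\dots\times X_N$, where $X_i\subset M_i$ is nonempty, closed, convex, and of diameter at most $D$;
\item[(A2)] $f:=(1/T)\sum_{t=1}^Tf_t$, where each $f_t\colon M\to\real$ is smooth and convex, and $\norm{\grad f_t}\le G$ on $X$.
\end{description}
\end{assumption}

The lower bounds are proved in the following special case.

\begin{assumption}\label{asm:ball}
Each $M_i$ has dimension at least $2$ and constant curvature $\kappa_i\le0$, and $X_i$ is a closed ball of diameter $D$.
\end{assumption}

\begin{problem}\label{pbl:main}
Under Assumption \ref{asm:main}, find $\hat x\in X$ for which $f(\hat x)-f_*$ is small, where $f_*:=\min_Xf$.
\end{problem}

An \emph{algorithm} knows $M,X,G$, and $n$, and it may be randomized. In round $j=1,\dots,n$, it chooses $x_j\in M$ and receives $f_{t_j}(x_j)$ and $g_j:=\grad f_{t_j}(x_j)$, where $t_j$ is uniform on $\{1,\dots,T\}$ and independent of the past. It then outputs $\hat x\in X$.

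\begin{definition}[Minimax error]
For $s\in\{1,\dots,N\}$, let $\mathcal{E}_n(s):=\inf\sup\E[f(\hat x)-f_*]$. The infimum is over algorithms. The supremum is over all $T$ and all $f_1,\dots,f_T$ satisfying (A2) such that each $f_t$ depends on at most $s$ factors.
\end{definition}

The case $s=N$ is the problem of \cite{sakai}. Small $s$ models embedding problems, in which a sample involves few words.

\begin{definition}[Monotone gradient method]
A monotone gradient method starts from $x_1\in X$ and iterates
\begin{align*}
x_{j+1}^i=\Pi_{X_i}\big[\exp_{x_j^i}(-\eta_j^ig_j^i)\big].
\end{align*}
Here $\Pi_{X_i}$ is the metric projection, $\eta_j^i$ is any deterministic function of $g_1,\dots,g_j$, and $\eta_1^i\ge\eta_2^i\ge\dots\ge0$. The output is any point of the closed convex hull of $x_1,\dots,x_{n+1}$.
\end{definition}

With nonincreasing learning rates $\alpha_j$, this class contains RSGD and RAdaGrad. It also contains RAMSGrad and modified RAMSGrad \cite[Algorithm 1]{sakai} with momentum $\beta_{1j}=0$ and arbitrary $\beta_2$ and $\epsilon$, because their step sizes are $\alpha_j/(\hat v_j^i)^{1/2}$ with $\hat v_j^i$ nondecreasing.

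Put $\zeta_i:=\sqrt{|\kappa_i|}D/\tanh(\sqrt{|\kappa_i|}D)$, with $\zeta_i:=1$ if $\kappa_i=0$. Then $\max\{1,\sqrt{|\kappa_i|}D\}\le\zeta_i\le1+\sqrt{|\kappa_i|}D$. We define
\begin{gather*}
Z:=\sum_{i=1}^N\zeta_i,\qquad \bar\zeta:=\frac ZN,\qquad L:=\log_2(2\bar\zeta),\\
S_n:=\sum_{i=1}^N\min\Big\{1,\frac{\zeta_i}n\Big\},\qquad
R_n:=\sqrt{\frac Nn}+\min\big\{S_n,\sqrt{S_n}\big\}.
\end{gather*}
Note that $S_n\ge N/n$, that $S_n\ge1$ if $n\le Z$, and that $S_n=Z/n$ if $n\ge Z$.

We use the following standard facts about Hadamard manifolds (see \cite{bridson,tsakai}). The maps $\log_y$ and $\Pi_{X_i}$ are $1$-Lipschitz. Every probability measure $\mu$ on $X$ has a barycenter $y\in X$, which satisfies $\int\log_yu\,d\mu(u)=0$ and hence $f(y)\le\int f\,d\mu$. The volume of a ball of radius $r$ in $M_i$ is between $1$ and $\exp(d\sqrt{|\kappa_i|}r)$ times that of a Euclidean ball of the same radius and dimension. Finally, the cosine inequality of \cite{zhang} gives, for $x,u\in X_i$ and $x^+:=\Pi_{X_i}[\exp_x(-\eta g)]$,
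\begin{align}\label{eq:cosine}
-2\eta\ip{g}{\log_xu}\le\dist(x,u)^2-\dist(x^+,u)^2+\zeta_i\eta^2\norm{g}^2.
\end{align}

\subsection{Background and motivation}
For a constant learning rate $\alpha$ and constant momentum $\beta$, the error bound stated in \cite[Theorem 3.1]{sakai} is\footnote{As printed, the algorithm adds $\epsilon$ to $\hat v_j^i$ in every iteration, whereas the proof uses $\hat v_j^i\le G^2$. None of our proofs relies on \eqref{eq:old}, and Theorem \ref{thm:trap} applies whether $\epsilon$ is accumulated or added once.}
\begin{align}\label{eq:old}
\frac1{1-\beta}\left(\frac{NGD^2}{2n\alpha}+\frac{G^2Z\alpha}{2\sqrt\epsilon}+NGD\beta\right).
\end{align}
This expression is smallest at $\beta=0$. When $\epsilon\le G^2$, it is at least $GD\sqrt{NZ/n}$ for every $\alpha$. A routine tuning of RSGD removes the factor $\sqrt N$ (Theorem \ref{thm:upper}(i)). The substantial question is whether $Z$ can then be replaced by its Euclidean value $N$, either by a better analysis of the same methods or by a different algorithm.

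\section{Lower Bounds and a Nearly Matching Algorithm}\label{sec:main}
\subsection{Lower bounds}
The first theorem applies to every algorithm.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{asm:main} and \ref{asm:ball}, for all $n\ge1$ and $1\le s\le N$,
\begin{align*}
\mathcal{E}_n(s)\ge c\,GD\min\{\sqrt s,R_n\}.
\end{align*}
In particular, $\mathcal{E}_n(1)\ge c\,GD(\sqrt{N/n}+Z/n)$ for $n\ge Z$.
\end{theorem}
\begin{proof}
See Appendix \ref{sec:pflower}.
\end{proof}

The main tool is Lemma \ref{lem:lift}, which lifts a well-conditioned convex function on the boundary of the upper half-space to a convex Lipschitz function on hyperbolic space. Minimizing the lift to \emph{constant} relative accuracy requires $\Omega(\zeta_i)$ digits of the boundary minimizer, while a gradient reveals $\mathcal{O}(1)$ digits on average.

For monotone gradient methods, a stronger bound holds when $n>Z$.

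\begin{theorem}\label{thm:trap}
Let Assumptions \ref{asm:main} and \ref{asm:ball} hold, with $\sqrt{|\kappa_i|}D\ge4$ for all $i$. For every $n\ge1$ and every monotone gradient method started at the center of $X$, there is a function satisfying (A2) with $T=1$ such that
\begin{align*}
f(x)-f_*\ge c\,GD\sqrt{S_n}
\end{align*}
for all $x$ in the closed convex hull of $x_1,\dots,x_{n+1}$.
\end{theorem}
\begin{proof}
See Appendix \ref{sec:pftrap}.
\end{proof}

The hard function has a valley that narrows exponentially toward the minimizer. Long steps bounce between its walls and are pushed backward, and short steps advance too slowly.

\subsection{Proposed algorithm and its convergence analysis}
Rescale the metric and the functions so that $G=D=1$. This leaves each $\zeta_i$ unchanged. For a pair $z=(y,g)$ with $y\in X$, $g\in T_yM$, and $\norm g\le1$, and for $u\in X$, put
\begin{align*}
\ell(z,u):=-\ip{g}{\log_yu}.
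\end{align*}
The algorithm runs in epochs. Consider an epoch of length $\nu$ with an \emph{anchor} $o\in X$. Let $K:=\lceil L\rceil$ and $u_k:=\exp_o(2^{-k}\log_ou)$, and define
\begin{align*}
\delta_k(z,u)&:=\ell(z,u_k)+\ell(z,o)-2\ell(z,u_{k+1}),\\
\Phi(z_1,\dots,z_\nu)&:=\max_{u\in X}\sum_{j=1}^\nu\Big(\ell(z_j,u)-\frac1{28K}\sum_{k=0}^{K-1}|\delta_k(z_j,u)|\Big).
\end{align*}
In Euclidean space, $\delta_k=0$ and $\Phi$ is the linearized regret. In curved space, $\Phi$ discounts the failure of $\ell(z,\cdot)$ to be affine along geodesics from $o$. The discount makes $\Phi$ easier to control than the regret. Convexity of the individual samples will show that it costs little.

By compactness and the existence of barycenters, there is a finite set $Y\subset X$ such that every probability measure $\mu$ on $X$ satisfies
\begin{align}\label{eq:net}
\min_{y\in Y}\Big\lVert\int\log_yu\,d\mu(u)\Big\rVert\le\frac1\nu.
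\end{align}
Define continuous functions $V_\nu:=\Phi$ and, for $j=\nu,\dots,1$,
\begin{align}\label{eq:value}
V_{j-1}(z_1,\dots,z_{j-1}):=\min_{y\in Y}\ \max_{g\in T_yM,\ \norm g\le1}V_j\big(z_1,\dots,z_{j-1},(y,g)\big).
\end{align}

\begin{algorithm}
\caption{Anchored method for Problem \ref{pbl:main} (with $G=D=1$)\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE $o\in X$ and the largest integer $J$ with $2^{J+1}-1\le n$
\FOR{$\nu=1,2,4,\dots,2^J$}
\FOR{$j=1,\dots,\nu$}
\STATE $y_j\leftarrow$ the first minimizer in \eqref{eq:value}, in a fixed ordering of $Y$
\STATE query $y_j$, receive the gradient $g_j$, and set $z_j\leftarrow(y_j,g_j)$
\ENDFOR
\STATE $o\leftarrow$ the barycenter of $y_1,\dots,y_\nu$
\ENDFOR
\RETURN $\hat x=o$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asm:main}, the following hold for all $n\ge1$.
\begin{description}
\item[(i)] From any starting point, a monotone gradient method with constant step sizes achieves $\E[f(\hat x)-f_*]\le GD\sqrt{2S_n}$.
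\item[(ii)] Algorithm \ref{alg:main} achieves
\begin{align*}
\E[f(\hat x)-f_*]\le C\,d\,GD\left(\sqrt{\frac Nn}+\frac{ZL^3}n\right).
\end{align*}
\end{description}
\end{theorem}
\begin{proof}
See Appendix \ref{sec:pfupper}.
\end{proof}

\begin{corollary}[Minimax rate]\label{cor:rate}
Under Assumptions \ref{asm:main} and \ref{asm:ball}, for all $n$ and $s$,
\begin{align*}
c\,GD\min\{\sqrt s,R_n\}\le\mathcal{E}_n(s)\le C\,d\,L^3\,GD\min\{\sqrt s,R_n\}.
\end{align*}
The factor $L^3$ can be omitted if $n\le Z$ or $n\ge Z\bar\zeta L^6$.
\end{corollary}

\begin{corollary}[Monotone gradient methods]\label{cor:gap}
Under the hypotheses of Theorem \ref{thm:trap}, the best monotone gradient method started at the center has worst-case error of order $GD\sqrt{S_n}$. This is at most $C\mathcal{E}_n(N)$ if $n\le Z$, and at least $(c/d)\bar\zeta^{1/2}\mathcal{E}_n(N)$ if $n\ge Z\bar\zeta L^6$.
\end{corollary}
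\begin{proof}
Both corollaries are proved in Appendix \ref{sec:pfcor}.
\end{proof}

\subsection{Comparison with the existing results}
Table \ref{tab:rates} displays the results when all $\zeta_i$ equal $\zeta$. The curvature factor in \eqref{eq:old} cannot be removed by a better analysis, because Theorem \ref{thm:trap} covers the case $\beta=0$. For $n\le N\zeta$, it cannot be removed by another algorithm either. Beyond that threshold it begins to fade, and it is gone after about $N\zeta^2$ samples.

\begin{table}[htbp]
\centering
\caption{Order of the error divided by $GD$, for fixed $d$, under the hypotheses of Theorem \ref{thm:trap}. The starred entry is determined up to a factor $L^3$.\label{tab:rates}}
\smallskip
\begin{tabular}{|l|ll|}
\hline
Number of samples & All algorithms & Monotone methods\\ \hline
$n\le\zeta$ & $\sqrt N$ & $\sqrt N$\\
$\zeta\le n\le N\zeta$ & $\sqrt{N\zeta/n}$ & $\sqrt{N\zeta/n}$\\
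$N\zeta\le n\le N\zeta^2L^6$ & $\sqrt{N/n}+N\zeta/n$ $(*)$ & $\sqrt{N\zeta/n}$\\
$n\ge N\zeta^2L^6$ & $\sqrt{N/n}$ & $\sqrt{N\zeta/n}$\\ \hline
\end{tabular}
\end{table}

The lower bounds of \cite{wu,criscitiello} use an exact oracle and let the dimension grow with $n$, so they are consistent with Theorem \ref{thm:upper}. Theorem \ref{thm:lower} uses the sampling oracle, but it holds on a fixed manifold and against randomized algorithms. The closest predecessor of Theorem \ref{thm:trap} is the high-dimensional bound of Criscitiello and Boumal \cite{cb23} for a class containing the Polyak subgradient method. We borrow from it the idea of adding distances to half-spaces to a slowly decreasing function. Our example is two-dimensional for every $n$.

Curvature-free guarantees are known under stronger forms of access, such as proximal maps \cite{bacak} and Busemann or horospherical subgradients \cite{goodwin,ck}. Theorem \ref{thm:upper}(ii) uses one ordinary gradient per sample.

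Several tools in the proofs are classical. The nested intervals in Lemma \ref{lem:nested} go back to Nemirovsky and Yudin \cite{nemirovsky}, and the term $\sqrt{N/n}$ comes from the usual testing argument \cite{nemirovsky,agarwal}. Theorem \ref{thm:upper}(i) is a factorwise version of the analysis in \cite{zhang}. The proof of Theorem \ref{thm:upper}(ii) draws on sequential symmetrization \cite{rst}, offset complexities \cite{rs}, chaining \cite{dudley}, and Maurey's sampling method \cite{pisier}.

\section{Conclusion}\label{sec:conclusion}
For products of Poincar\'e balls of bounded dimension, we determined the minimax error of Problem \ref{pbl:main} up to a factor $L^3$. On sufficiently large balls, monotone gradient methods started at the center are optimal up to $Z$ samples and eventually lose a factor of order $\bar\zeta^{1/2}$. We have not determined whether $L^3$ is needed, what the sharp dependence on $d$ is, or whether an efficient method attains the minimax rate. In particular, Theorem \ref{thm:trap} does not rule out that momentum or nonmonotone step sizes help.

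\appendix
\section{Lemmas}
We use the upper half-space model of curvature $-1$. Its points are pairs $(a,b)$ with $a$ a Euclidean vector and $b>0$, and its metric is $(|da|^2+db^2)/b^2$. Horizontal translations and dilations are isometries. Hence, along every geodesic,
\begin{align}\label{eq:clairaut}
\dot a/b^2\quad\text{and}\quad(\ip{a}{\dot a}+b\dot b)/b^2\quad\text{are constant}.
\end{align}

\begin{lemma}[Lifting from the boundary]\label{lem:lift}
Let $p(a)$ be smooth, with $2I\preceq\nabla^2p\preceq3I$ and $\min p=p(a_*)=0$. Then
\begin{align*}
h(a,b):=\log b+2\log\big(1+p(a)/b^2\big)
\end{align*}
is smooth, convex, and $3$-Lipschitz on hyperbolic space. Moreover, $h(a_*,b)=\log b$ and $h(a,b)\ge\log|a-a_*|$.
\end{lemma}
\begin{proof}
Along a unit-speed geodesic, write $\dot a=b\alpha$ and $\dot b=b\beta$, so that $|\alpha|^2+\beta^2=1$. The geodesic equations are $\dot\alpha=\beta\alpha$ and $\dot\beta=-|\alpha|^2$. In particular, $(\log b)''=-|\alpha|^2$.

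Put $P:=p/b^2$ and $U:=\ip{\nabla p}{\alpha}/b$. Since $p\ge0$ and $\nabla^2p\preceq3I$, we have $|\nabla p|^2\le6p$, and so $U^2\le6P|\alpha|^2$. Differentiating gives $\dot U=\ip{\alpha}{\nabla^2p\,\alpha}\ge2|\alpha|^2$ and
\begin{align*}
\dot P=U-2P\beta,\qquad \ddot P\ge2(1+P)|\alpha|^2-2\beta U+4P\beta^2.
\end{align*}
For $P>0$, completing the square in $\beta$ yields
\begin{align*}
(1+P)\ddot P-\dot P^2&\ge2(1+P)^2|\alpha|^2-U^2+2(P-1)\beta U+4P\beta^2\\
&\ge(1+P)^2\Big(2|\alpha|^2-\frac{U^2}{4P}\Big)\ge\frac12(1+P)^2|\alpha|^2.
\end{align*}
The final bound also holds when $P=0$, because then $U=0$. Thus $(2\log(1+P))''\ge|\alpha|^2$, and $h$ is convex.

Next, $\dot h=(2U+(1-3P)\beta)/(1+P)$. By the Cauchy--Schwarz inequality, $\dot h^2\le(24P+(1-3P)^2)/(1+P)^2\le9$. Finally,
\begin{align*}
h=2\log(b^2+p)-3\log b\ge\tfrac12\log(b^2+p),
\end{align*}
and $p(a)\ge|a-a_*|^2$.
\end{proof}

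\begin{lemma}[Nested intervals]\label{lem:nested}
There is an absolute constant $\theta\in(0,1/6]$ with the following property. For $w\in\{\pm1\}^m$ and $0\le j\le m$, put
\begin{align*}
c_j:=2\sum_{l=1}^jw_l\theta^l,\qquad I_j:=[c_j-\theta^j,c_j+\theta^j].
\end{align*}
There are smooth functions $p_w\colon\real\to\real$ with $2\le p_w''\le3$ and $\min p_w=p_w(c_m)=0$ such that, for each $j$, the restriction of $p_w$ to $\real\setminus I_j$ depends only on $w_1,\dots,w_j$.
\end{lemma}
\begin{proof}
Fix a smooth $\chi\colon\real\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Set
\begin{align*}
q(a):=a-2\sum_{j=1}^mw_j\theta^j\chi\Big(\frac{a-c_{j-1}}{\theta^{j-1}}\Big),\qquad p_w:=\frac54q^2.
\end{align*}
Since $3\theta\le1/2$, the interval $I_j$ lies in the middle half of $I_{j-1}$. The $j$th summand is therefore supported in $I_{j-1}$ and constant on $I_j$. This proves the assertion about restrictions.

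We have $q(a)=a$ outside $I_0$ and $q(a)=a-c_m$ on $I_m$. On $I_{j-1}\setminus I_j$, we have $|q|\le2\theta^{j-1}$, and only the $j$th summand varies. Hence, everywhere, $|q'-1|\le2\theta\norm{\chi'}_\infty$ and $|qq''|\le4\theta\norm{\chi''}_\infty$. For small $\theta$, it follows that $p_w''=\frac52(q'^2+qq'')\in[2,3]$.
\end{proof}

The last lemma is a maximal inequality. Let $\mathcal Z$ be a finite set, and let $\omega_1,\dots,\omega_N\colon\mathcal Z\to[0,1]$ satisfy $\sum_i\omega_i^2\le1$. We say that a class $\mathcal F$ of functions on $\mathcal Z$ has \emph{size} $H>0$ if there are finite classes $\mathcal F_{i,l}$ ($1\le i\le N$, $l\ge0$) such that
\begin{itemize}
\item each $\phi\in\mathcal F$ is a sum $\sum_{i,l}\phi_{i,l}$ with $\phi_{i,l}\in\mathcal F_{i,l}$;
\item each member of $\mathcal F_{i,l}$ is bounded in absolute value by $2^{-l}\omega_i$;
\item $\sum_i\log|\mathcal F_{i,l}|\le(l+1)H$ for every $l$.
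\end{itemize}
Let $(z_j,z_j')$, $1\le j\le\nu$, be random pairs in $\mathcal Z^2$ such that $z_j$ and $z_j'$ are independent and identically distributed given the earlier pairs. Write $\Sigma^\pm(\phi):=\sum_j(\phi(z_j)\pm\phi(z_j'))$.

\begin{lemma}\label{lem:max}
If $\mathcal F$ has size $H$ and $0<\gamma\le1$, then
\begin{align}
\E\sup_{\phi\in\mathcal F}\Sigma^-(\phi)&\le C\sqrt{\nu H},\label{eq:max1}\\
\E\sup_{\phi\in\mathcal F}\Big[\Sigma^-(\phi)-\gamma\sum_{j=1}^\nu|\phi(z_j)|\Big]&\le\frac{CH}\gamma\log\Big(2+\frac\nu H\Big).\label{eq:max2}
\end{align}
\end{lemma}

Members of $\mathcal F$ can be as large as $2\sqrt N$. The point of \eqref{eq:max2} is that this factor does not appear.

\begin{proof}
For any function $e$, the difference $e(z_j)-e(z_j')$ is conditionally symmetric, and its square is at most $2(e(z_j)^2+e(z_j')^2)$. Since $\cosh x\le\exp(x^2/2)$, we get $\E\exp(\lambda\Sigma^-(e)-\lambda^2\Sigma^+(e^2))\le1$ for $\lambda>0$. Thus, for a finite class $\mathcal G$,
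\begin{align}\label{eq:finite}
\E\max_{e\in\mathcal G}\big[\Sigma^-(e)-\lambda\Sigma^+(e^2)\big]\le\frac{\log|\mathcal G|}\lambda.
\end{align}
Apply this to each $\mathcal F_{i,l}$ and sum over $i$. Level $l$ contributes at most $(l+1)H/\lambda+2\nu\lambda4^{-l}$ to the left side of \eqref{eq:max1}. Optimizing $\lambda$ for each $l$ and summing over $l$ proves \eqref{eq:max1}.

For \eqref{eq:max2}, let $\Psi(x):=x-\gamma|x|/2$. This function is $3/2$-Lipschitz and vanishes at $0$. The bracket in \eqref{eq:max2} equals
\begin{align}\label{eq:sym}
\Sigma^-(\Psi\circ\phi)-\frac\gamma2\Sigma^+(|\phi|).
\end{align}

\emph{Step 1: random approximations.} For $m\in\mathbb Z$, let $p_{m,l}:=\min\{1,4^{-m}2^{-l}\}$. Take Bernoulli variables $\xi_{m,i,l}$ with means $p_{m,l}$, independent of each other and of the pairs. Put
\begin{align*}
\phi^{(m)}:=\sum_{i,l}\frac{\xi_{m,i,l}}{p_{m,l}}\,\phi_{i,l}\,\mathbf 1[\omega_i\le2^{-m}].
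\end{align*}
This is almost surely a finite sum. Given $\xi$, the function $\phi^{(m)}$ ranges over a finite class. The expected logarithm of its cardinality is at most $H\tau_m$, where $\tau_m:=\sum_l(l+1)p_{m,l}$. For $m\ge0$, we have $\tau_m=4^{1-m}$. For $m<0$, we use $\min\{1,x\}\le x^{1/4}$. In both cases,
\begin{align}\label{eq:tau}
2^m\tau_m\le C2^{-|m|/2}.
\end{align}

Fix $\phi$ and a point of $\mathcal Z$, and let $W:=2^{-m}|\phi^{(m)}-\phi|$ at that point. The terms removed by the indicator have total absolute value at most $\sum_{i:\,\omega_i>2^{-m}}2\omega_i\le2^{m+1}$. The rest of $\phi^{(m)}-\phi$ is a sum of independent centered terms, which vanish unless $p_{m,l}<1$. Each is bounded by $4^m\omega_i\le2^m$, and their total variance is at most $\sum_{i,l}4^m2^{-l}\omega_i^2\le2\cdot4^m$. The inequality $\exp x\le1+x+x^2$ for $|x|\le1$ now gives
\begin{align}\label{eq:W}
\E_\xi\exp W\le2\exp4.
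\end{align}

\emph{Step 2: thresholding.} Let
\begin{align*}
\Lambda:=16+2\log(1+\nu/H),\qquad\Lambda_m:=\Lambda+4|m|,\qquad b_m:=2^m\Lambda_m.
\end{align*}
Then $3/2\le b_{m+1}/b_m\le5/2$. Define
\begin{align*}
\psi_m:=\Psi(\phi^{(m)})\,\mathbf 1\big[|\phi^{(m)}|>2b_m\big],\qquad e_m:=\psi_m-\psi_{m+1}.
\end{align*}
We always have $|\psi_m-\Psi(\phi)|\le\frac32(2^mW+2b_m)$, so $\E_\xi(\psi_m-\Psi(\phi))^2\le Cb_m^2$. At a point where $|\phi|\le b_m$, we have $|\psi_m|\le3\cdot2^mW\,\mathbf 1[W>\Lambda_m]$. There, \eqref{eq:W} gives $\E_\xi\psi_m^2\le C4^m\exp(-\Lambda_m/2)$.

These estimates have two consequences. First, $\sum_{|m|\le m_0}\E_\xi e_m$ converges to $\Psi\circ\phi$ as $m_0\to\infty$, uniformly in $\phi$. Second,
\begin{align*}
\E_\xi e_m^2\le Cb_m^2\,\mathbf 1[|\phi|>b_m]+C4^m\exp(-\Lambda_m/2).
\end{align*}
Set $\lambda_m:=\gamma/(C_1b_m)$. The $b_m$ that are smaller than $|\phi|$ sum to at most $3|\phi|$, and $\sum_m2^m\exp(-2|m|)<\infty$. Hence, for a large absolute constant $C_1$,
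\begin{align*}
\sum_m\lambda_m\E_\xi e_m^2\le\frac\gamma2|\phi|+\exp(-\Lambda/2).
\end{align*}

\emph{Step 3: summation.} By Step 2, \eqref{eq:sym} is at most
\begin{align*}
2\nu\exp(-\Lambda/2)+\sum_{|m|\le m_0}\E_\xi\big[\Sigma^-(e_m)-\lambda_m\Sigma^+(e_m^2)\big]+o(1)
\end{align*}
as $m_0\to\infty$, uniformly in $\phi$. Move the supremum over $\phi$ inside the sum and inside $\E_\xi$, and apply \eqref{eq:finite} conditionally on $\xi$. By \eqref{eq:tau}, the left side of \eqref{eq:max2} is at most
\begin{align*}
2H+\sum_m\frac{H(\tau_m+\tau_{m+1})}{\lambda_m}\le\frac{CH\Lambda}\gamma.
\end{align*}
This proves \eqref{eq:max2}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}
\begin{proof}
We choose the functions at random and bound the average error of an arbitrary algorithm. Let $\rho_i:=\sqrt{|\kappa_i|}D/2$, which for $\kappa_i<0$ is the radius of $X_i$ after rescaling to curvature $-1$. Put
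\begin{align*}
m_i:=\Big\lfloor\frac{\rho_i}{4\log(1/\theta)}\Big\rfloor,\qquad m_i^+:=\max\{1,m_i\}.
\end{align*}
Then $m_i^+\ge c\zeta_i$.

Let $B_i^{+1}$ and $B_i^{-1}$ be the Busemann functions of the two ends of a geodesic through the center of $X_i$, normalized to vanish at the center. They are linear if $\kappa_i=0$. In all cases, they are smooth, convex, and $1$-Lipschitz. Their sum is nonnegative and vanishes on that geodesic. Each has minimum $-D/2$ on $X_i$, attained on that geodesic.

\emph{Step 1: one random function on each factor.} Independently for each $i$, draw $w^i$ uniformly from $\{\pm1\}^{m_i^+}$. If $m_i=0$, let $F_i:=B_i^{w^i}$.

If $m_i\ge1$, use half-space coordinates in which $X_i$ has center $(0,1)$. Let $h$ be the function of Lemma \ref{lem:lift} for $p(a):=p_{w^i}(a_1)+\sum_{l\ge2}a_l^2$, and put $F_i:=Dh/(6\rho_i)$. This function is $1$-Lipschitz in the metric of $M_i$. Here $a_*=(c_{m_i},0,\dots,0)$ and $|a_*|\le1\le\rho_i/2$, so $(a_*,e^{-\rho_i/2})\in X_i$. Lemma \ref{lem:lift} gives
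\begin{align}\label{eq:gap}
\min_{X_i}F_i\le-\frac D{12},\qquad F_i(a,b)\ge-\frac D{24}\quad\text{if }|a_1-c_{m_i}|\ge\theta^{m_i}.
\end{align}

\emph{Step 2: the samples.} Define
\begin{align*}
q_i:=\frac14\min\Big\{1,\frac{m_i^+}n\Big\},\qquad Q:=\sum_iq_i,\qquad\pi_i:=q_i\min\Big\{1,\frac sQ\Big\}.
\end{align*}
Then $Q\ge cS_n$. Let $P:=\sum_i\pi_i=\min\{Q,s\}$ and $k:=\lceil P\rceil\le s$.

Choose $T$ such that every $T\pi_i$ is an integer. Lay half-open intervals of lengths $\pi_1,\dots,\pi_N$ end to end in $[0,k)$, starting at $0$. Let $A_t$ be the set of indices whose interval meets $t/T+\mathbb Z$. Then $|A_t|\le k$, and $i\in A_t$ for a fraction $\pi_i$ of the values of $t$. Set
\begin{align*}
f_t(x):=\frac G{\sqrt k}\sum_{i\in A_t}F_i(x^i),\qquad\text{so that}\qquad f(x)=\frac G{\sqrt k}\sum_{i=1}^N\pi_iF_i(x^i).
\end{align*}
These functions satisfy (A2), and each depends on at most $s$ factors.

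\emph{Step 3: counting the revealed digits.} After each query, we tell the algorithm $t_j$. For each $i\in A_{t_j}$, we also reveal digits of $w^i$ as follows. If $m_i=0$, we reveal the single digit. If $m_i\ge1$, let $a_1$ be the first coordinate of $x_j^i$. We reveal further digits in order until the total number $l$ revealed satisfies $l=m_i$ or $a_1\notin I_l$. By Lemma \ref{lem:nested}, the revealed digits determine $f_{t_j}$ near $x_j$, and hence the oracle's answer. Given all revealed information and the algorithm's randomness, the other digits remain independent and uniform.

Suppose that $m_i\ge1$. The two candidates for $I_{l+1}$ are disjoint, so each new digit ends the revelation with conditional probability at least $1/2$. The expected total number of revealed digits of $w^i$ is therefore at most $2n\pi_i\le m_i/2$. Thus, with probability at least $1/2$, the last digit is never revealed. Flipping that digit moves $c_{m_i}$ by $4\theta^{m_i}$ and leaves the output unchanged. Hence $\hat x^i$ satisfies the condition in \eqref{eq:gap} with probability at least $1/4$, and
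\begin{align}\label{eq:excess}
\E\big[F_i(\hat x^i)-\min_{X_i}F_i\big]\ge D/96.
\end{align}
If $m_i=0$, the digit stays hidden with probability at least $1-n\pi_i\ge3/4$. The conditional mean excess is then at least $D/2$, because $B_i^{+1}+B_i^{-1}\ge0$. So \eqref{eq:excess} holds in this case too. Summing over $i$ gives
\begin{align}\label{eq:partone}
\mathcal{E}_n(s)\ge\frac{GD}{96}\frac P{\sqrt{\lceil P\rceil}}\ge c\,GD\min\{\sqrt s,S_n,\sqrt{S_n}\}.
\end{align}

\emph{Step 4: the Euclidean term.} If $n\le N$, then $1\le N/n\le S_n$, and \eqref{eq:partone} already proves the theorem. Let $n>N$ and $\delta:=1/\lceil3\sqrt{n/N}\rceil$. Draw $w$ uniformly from $\{\pm1\}^N$. A sample is the function $x\mapsto GB_i^\sigma(x^i)$, where $i$ is uniform and the sign $\sigma$ equals $w_i$ with probability $(1+\delta)/2$. These probabilities are rational, so they can be realized by a uniform index. Then
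\begin{align*}
f(x)=\frac GN\sum_i\varphi_i^{w_i}(x^i),\qquad\varphi_i^\sigma:=\frac{1-\delta}2(B_i^{+1}+B_i^{-1})+\delta B_i^\sigma.
\end{align*}
Both $\varphi_i^{+1}$ and $\varphi_i^{-1}$ have minimum $-\delta D/2$ on $X_i$, and their two excesses sum to at least $\delta D$ at every point.

The laws of the $n$ samples under $w$ and under $w$ with $w_i$ flipped have Kullback--Leibler divergence
\begin{align*}
\frac nN\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}N\le\frac13.
\end{align*}
By Pinsker's inequality, their total variation distance is below $1/2$. Each factor therefore has mean excess at least $\delta D/4$. This gives $\mathcal{E}_n(s)\ge\mathcal{E}_n(1)\ge GD\sqrt{N/n}/16$. Together with \eqref{eq:partone}, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:trap}}\label{sec:pftrap}
\begin{proof}
\emph{Step 1: the function on one factor.} Rescale the factor to curvature $-1$. Its feasible set is the ball $\mathcal B$ of radius $\rho\ge2$ about $o=(0,1)$. Put
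\begin{align*}
\varepsilon:=10^{-3}\min\{1,\sqrt{\rho/n}\},\qquad w:=16\varepsilon.
\end{align*}
The function $\sigma_v:=\arsinh((a_1-v)/b)$ is the signed distance to the hyperplane $a_1=v$. Its Hessian is $\tanh\sigma_v\,(\ip{\cdot}{\cdot}-d\sigma_v^2)$.

In the notation of Lemma \ref{lem:lift}, $(b^{-1/\rho})''=b^{-1/\rho}(|\alpha|^2/\rho+\beta^2/\rho^2)>0$. Add to $(\varepsilon\rho/3)b^{-1/\rho}$ a smooth convex function of $\dist(o,\cdot)^2-\rho^2$ that vanishes on $(-\infty,0]$ and eventually has slope $1$. The result $\psi$ is $\mu$-strongly convex on the whole space for some $\mu>0$, and it equals $(\varepsilon\rho/3)b^{-1/\rho}$ on $\mathcal B$. Define
\begin{align*}
F:=|\sigma_0|+(\sigma_w)_++(-\sigma_{-w})_++\psi.
\end{align*}
On $\mathcal B$, we have $|\log b|\le\rho$, so $0<-b\,\partial_b\psi\le\varepsilon$. Thus $F$ is $3$-Lipschitz there.

At a kink, we define the gradient by giving $|\cdot|$ slope $1$ at $0$ and $(\cdot)_+$ slope $0$ at $0$. Step 4 removes the kinks. Consider projected gradient steps from $o$ with any nonincreasing step sizes. They stay in the totally geodesic $(a_1,b)$-plane, so we write $a:=a_1$ and $r:=\sqrt{a^2+b^2}$.

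At an iterate $x$, put $A:=\partial_aF$ and $B:=a\,\partial_aF+b\,\partial_bF$. With $\tilde r:=\sqrt{(|a|-w)^2+b^2}$, differentiation gives
\begin{align}\label{eq:AB}
\begin{aligned}
|A|&=1/r,& B&\ge-\varepsilon&&\text{if }|a|\le w,\\
|A|&=1/r+1/\tilde r,\quad& B&\ge w/\tilde r-\varepsilon\quad&&\text{if }|a|>w.
\end{aligned}
\end{align}
By \eqref{eq:clairaut}, along $\tau\mapsto\exp_x(-\tau\grad F(x))$ we have
\begin{align}\label{eq:flow}
\dot a=-Ab^2,\qquad\frac{d}{d\tau}r^2=-2Bb^2.
\end{align}
Hence a step that changes $a$ by $\Delta a$ changes $r^2$ by $-2(B/|A|)|\Delta a|$.

By \eqref{eq:clairaut}, $r$ is also monotone along every geodesic. Projection moves a point along a geodesic toward $o$, so it does not increase $\max\{1,r\}$.

\emph{Step 2: long steps are trapped.} Define
\begin{align*}
\vartheta(a):=\min\{(|a|-w)_+,1/2\},\qquad\Omega:=\{r^2\le1+8\varepsilon\vartheta(a)\}.
\end{align*}
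We claim that a projected step of size $\eta\ge8w$ maps $\Omega\cap\mathcal B$ into itself. Let $(a',b')$ be the point before projection.

Suppose that $|a|>w$. Then $\tilde r\le r\le2$, and \eqref{eq:AB} gives $|A|\le2/\tilde r$ and $B\ge w/(2\tilde r)$. So $r^2$ decreases by at least $8\varepsilon|\Delta a|$. Since $\vartheta$ is $1$-Lipschitz, $(a',b')\in\Omega$.

Suppose that $|a|\le w$. Then $r\le1$ and $r'^2\le r^2+2\varepsilon|\Delta a|$. From $|\Delta a|\le w+r'\le w+1+\varepsilon|\Delta a|$, we get $|\Delta a|\le2$. If $r^2\le1-4\varepsilon$, then $r'\le1$, and $(a',b')\in\Omega$. Otherwise, $b^2\ge1-4\varepsilon-w^2\ge0.99$. The geodesic has speed at most $2$, so $b(\tau)^2\ge0.99e^{-4\tau}\ge1/2$ for $\tau\le8w$. Since $|A|\ge1$, \eqref{eq:flow} gives $|\Delta a|\ge4w$. Thus $|a'|-w\ge|\Delta a|/2$, and so $\vartheta(a')\ge|\Delta a|/4$. Again $(a',b')\in\Omega$.

It remains to treat the case in which the projection moves the point. Its image has $r^2\le1+4\varepsilon$, and it lies in $\Omega$ if $r\le1$. If $r>1$, the distance formula $\cosh\rho=(1+r^2)/(2b)$ gives $b<1/2$. Then $|a|>\sqrt3/2$ and $\vartheta(a)=1/2$, so the image lies in $\Omega$. This proves the claim.

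\emph{Step 3: short steps are slow.} By \eqref{eq:AB} and \eqref{eq:flow}, a step of size $\eta<8w$ increases $\log r$ by at most $\varepsilon\eta\le128\varepsilon^2$. All long steps precede all short ones, and $o\in\Omega$. Therefore the first $n+1$ iterates satisfy
\begin{align*}
\log r\le2\varepsilon+128\varepsilon^2n\le\rho/2.
\end{align*}
The set $\{|a|^2+b^2\le e^\rho\}$ is a hyperbolic half-space, so it contains their closed convex hull. On its intersection with $\mathcal B$,
\begin{align}\label{eq:trapgap}
F-\min_{\mathcal B}F\ge F-F(0,e^\rho)\ge\frac{\varepsilon\rho}3\big(e^{-1/2}-e^{-1}\big)\ge\frac{\varepsilon\rho}{13}.
\end{align}

\emph{Step 4: products and smoothing.} Construct $F_i$ and $\varepsilon_i$ on each factor, with $\rho_i=\sqrt{|\kappa_i|}D/2$. Let $\bar\varepsilon:=(\sum_i\varepsilon_i^2)^{1/2}$ and
\begin{align*}
f(x):=G\sum_{i=1}^N\frac{\varepsilon_i}{\bar\varepsilon}\,\frac D{6\rho_i}F_i(x^i).
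\end{align*}
Its gradient has norm at most $G$ on $X$. Run the given method on $f$. In each factor, it takes projected gradient steps on $F_i$ with nonincreasing step sizes. By \eqref{eq:trapgap}, the error on the closed convex hull of the iterates is at least $GD\bar\varepsilon/78$. Since $\zeta_i\le3\rho_i$, we have $\bar\varepsilon\ge c\sqrt{S_n}$.

Now let $\delta>0$. Replace $(\cdot)_+$ by a smooth convex function that vanishes on $(-\infty,0]$ and has slope $1$ on $[\delta,\infty)$. Replace $|\cdot|$ by a smooth convex function that is the identity on $[0,\infty)$ and has slope $-1$ on $(-\infty,-\delta]$. By the formula for the Hessian of $\sigma_v$, the two terms of the first kind remain convex, and the term of the second kind has Hessian at least $-\delta$. For $\delta\le\mu$, the strong convexity of $\psi$ absorbs this.

For small $\delta$, the new function is thus smooth and convex, and it obeys the same gradient bound. It differs from $f$ uniformly by $\mathcal{O}(\delta)$. Since there are finitely many iterates, it also has the same gradients as $f$ at all of them once $\delta$ is small enough. The method therefore produces the same iterates, and at least half of the error remains.
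\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
We normalize $G=D=1$ and fix a minimizer $x_*$ of $f$ on $X$.

\begin{proof}[Proof of (i)]
Let $Z'$ be the sum of those $\zeta_i$ that are less than $n$, and let $N'$ be the number of the other factors. Then $S_n=Z'/n+N'$. Use the step size $\sqrt{Z'/n}/\zeta_i$ if $\zeta_i<n$, and $0$ otherwise. By \eqref{eq:cosine}, the factors of the first kind contribute at most $\sqrt{nZ'}$ to $-\sum_j\ip{g_j}{\log_{x_j}x_*}$. By the Cauchy--Schwarz inequality, the others contribute at most $n\sqrt{N'}$. By convexity, the barycenter of $x_1,\dots,x_n$ has expected error at most $\sqrt{Z'/n}+\sqrt{N'}\le\sqrt{2S_n}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix an epoch with length $\nu$ and anchor $o$. By \eqref{eq:value}, the algorithm guarantees $\Phi(z_1,\dots,z_\nu)\le V_0$ for every sequence of gradients. Steps 1 and 2 show that
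\begin{align}\label{eq:V}
V_0\le Cd\big(\sqrt{N\nu}+ZL^3\big).
\end{align}

\emph{Step 1: symmetrization.} For each history $(z_1,\dots,z_{j-1})$ and each $y\in Y$, fix a maximizer $g(y)$ in \eqref{eq:value}. Every play that uses these replies ends with $\Phi\ge V_0$, however the points are chosen.

At any history, \eqref{eq:net} gives $\min_{y\in Y}\int\ell((y,g(y)),u)\,d\mu(u)\le1/\nu$ for all $\mu$. By the minimax theorem, there is a distribution $\pi$ on $Y$ such that
\begin{align*}
\sum_{y\in Y}\pi(y)\,\ell\big((y,g(y)),u\big)\le\frac1\nu\qquad\text{for all }u\in X.
\end{align*}
Draw $z_j$ and $z_j'$ independently as $(y,g(y))$ with $y\sim\pi$, and continue the play with $z_j$. This auxiliary process takes values in a finite set $\mathcal Z$. Given $z_1,\dots,z_\nu$, the expectation of $\sum_j\ell(z_j',u)$ is at most $1$ for every $u$. Jensen's inequality therefore gives
\begin{align}\label{eq:ghost}
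V_0\le\E\Phi\le1+\E\sup_{u\in X}\Big[\Sigma^-(\ell(\cdot,u))-\frac1{28K}\sum_{k<K}\sum_j|\delta_k(z_j,u)|\Big].
\end{align}

\emph{Step 2: decomposition along geodesics.} Put $A_k(z,u):=2^k(\ell(z,u_k)-\ell(z,o))$. Then $A_k-A_{k+1}=2^k\delta_k$, so
\begin{align}\label{eq:decomp}
\ell(\cdot,u)=\ell(\cdot,o)+A_K(\cdot,u)+\sum_{k<K}2^k\delta_k(\cdot,u).
\end{align}
Write $\ell=\sum_i\ell_i$ with $\ell_i(z,u^i):=-\ip{g^i}{\log_{y^i}u^i}$. The function $\ell_i(z,\cdot)$ is Lipschitz with constant $\omega_i(z):=\norm{g^i}$.

The point $u_k^i$ lies within distance $2^{-k}$ of $o^i$. By volume comparison, the ball of radius $2^{-k}$ about $o^i$ has a $2^{-k-l}$-net whose cardinality has logarithm at most
\begin{align*}
d\big(\log(3\cdot2^l)+2\zeta_i2^{-k}\big).
\end{align*}
For $l=0$, take the net $\{o^i\}$. Let $v_l$ be a point of the $l$th net nearest to $u_k^i$. The $i$th component of $A_k/2$ is
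\begin{align*}
\sum_{l\ge0}2^{k-1}\big(\ell_i(\cdot,v_{l+1})-\ell_i(\cdot,v_l)\big).
\end{align*}
The $l$th term is bounded by $2^{-l}\omega_i$, and the logarithm of the number of possible terms is at most $4d(l+1)(1+\zeta_i2^{-k})$. Hence $\{A_k(\cdot,u)/2:u\in X\}$ has size
\begin{align*}
H_k:=4d(N+2^{-k}Z).
\end{align*}
It follows that $\{2^k\delta_k(\cdot,u)/4:u\in X\}$ has size $2H_k$. The choice of $K$ gives $H_K\le6dN$, and $2^kH_k\le12dZ$ for $k<K$.

Insert \eqref{eq:decomp} into \eqref{eq:ghost}. The term $\Sigma^-(\ell(\cdot,o))$ has mean zero. Apply \eqref{eq:max1} to $A_K/2$, and apply \eqref{eq:max2} to $2^k\delta_k/4$ with $\gamma=2^{-k}/(28K)$. We obtain
\begin{align*}
V_0\le1+C\sqrt{dN\nu}+CdZK^2\log(2+\nu/N).
\end{align*}
Since $\log(1+x)\le\sqrt x$, we have
\begin{align*}
\log(2+\nu/N)\le\log(2+\bar\zeta^4)+\bar\zeta^{-2}\sqrt{\nu/N}.
\end{align*}
Together with $K\le2L$ and $K^2\le C\bar\zeta$, this proves \eqref{eq:V}.

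\emph{Step 3: convex samples pay for the discount.} We return to the actual run of the epoch. Let $\Gamma$ be the geodesic segment from $o$ to $x_*$, and put
\begin{align*}
\Delta:=f(o)-f_*,\qquad\mathcal R:=\sup_{v\in\Gamma}\E\sum_{j=1}^\nu\ell(z_j,v)<\infty.
\end{align*}
By convexity of $f_{t_j}$,
\begin{align*}
B_j(v):=\ell(z_j,v)-f_{t_j}(y_j)+f_{t_j}(v)\ge0.
\end{align*}
We have $f\le f_*+\Delta$ on $\Gamma$, and $\E f_{t_j}(y_j)=\E f(y_j)\ge f_*$. Therefore $\E\sum_jB_j(v)\le\mathcal R+\nu\Delta$ for $v\in\Gamma$.

Fix $u\in\Gamma$, so that every $u_k$ lies in $\Gamma$. Convexity of $f_{t_j}$ also gives
\begin{align*}
J_{j,k}:=f_{t_j}(u_k)+f_{t_j}(o)-2f_{t_j}(u_{k+1})\ge0,
\end{align*}
and $\E J_{j,k}\le2\Delta$. In the identity
\begin{align*}
\delta_k(z_j,u)=B_j(u_k)+B_j(o)-2B_j(u_{k+1})-J_{j,k},
\end{align*}
each of the four terms has a fixed sign. Hence
\begin{align*}
\E\sum_j|\delta_k(z_j,u)|\le4\mathcal R+6\nu\Delta.
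\end{align*}
Combining this with $\Phi\le V_0$ and taking the supremum over $u\in\Gamma$ gives
\begin{align*}
\mathcal R\le V_0+\frac{4\mathcal R+6\nu\Delta}{28},\qquad\text{that is,}\qquad\mathcal R\le\frac76V_0+\frac{\nu\Delta}4.
\end{align*}
Since $B_j(x_*)\ge0$, the next anchor $o^+$ satisfies
\begin{align}\label{eq:contract}
\E[f(o^+)-f_*]\le\frac{\mathcal R}\nu\le\frac\Delta4+Cd\Big(\sqrt{\frac N\nu}+\frac{ZL^3}\nu\Big).
\end{align}

\emph{Step 4: the epochs.} The initial gap is at most $\sqrt N$. Halving $\nu$ at most doubles the last term of \eqref{eq:contract}. Applying \eqref{eq:contract} conditionally on each anchor and summing a geometric series gives
\begin{align*}
\E[f(\hat x)-f_*]\le4^{-J-1}\sqrt N+2Cd\Big(\sqrt{\frac N{2^J}}+\frac{ZL^3}{2^J}\Big).
\end{align*}
Since $2^J>n/4$, assertion (ii) follows.
\end{proof}

\section{Proof of Corollaries \ref{cor:rate} and \ref{cor:gap}}\label{sec:pfcor}
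\begin{proof}[Proof of Corollary \ref{cor:rate}]
The lower bound is Theorem \ref{thm:lower}. A sample that depends on at most $s$ factors varies by at most $GD\sqrt s$ on $X$, so $\mathcal{E}_n(s)\le GD\sqrt s$. If $n\le Z$, then $R_n\ge\sqrt{S_n}$, and we apply Theorem \ref{thm:upper}(i). If $n\ge Z$, then $R_n=\sqrt{N/n}+Z/n$, and we apply Theorem \ref{thm:upper}(ii). Finally, $ZL^3/n\le\sqrt{N/n}$ when $n\ge Z\bar\zeta L^6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Theorems \ref{thm:trap} and \ref{thm:upper}(i) give the order $GD\sqrt{S_n}$. For $n\le Z$, we have $\min\{\sqrt N,R_n\}\ge\sqrt{S_n}$, so Theorem \ref{thm:lower} gives $\mathcal{E}_n(N)\ge cGD\sqrt{S_n}$. For $n\ge Z\bar\zeta L^6$, we have $\sqrt{S_n}=\bar\zeta^{1/2}\sqrt{N/n}$, while $\mathcal{E}_n(N)\le CdGD\sqrt{N/n}$ by Theorem \ref{thm:upper}(ii).
\end{proof}

\end{document}
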